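# Multistage Designs for Locating the Maxima of a Smooth Regression Function: Minimax Loss and Number of Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter has $n$ noisy trials, grouped in $t$ stages, to find the global maxima of a regression function of $d$ variables. The loss is the total shortfall of the function from its maximum over all trials. We find the minimax order of this loss when the function has known Hölder smoothness $\beta\ge2$ and finitely many nondegenerate interior peaks. The order is $n^{\rho_t}$, with an explicit exponent, no logarithmic factor, and constants independent of $n$ and $t$. The upper bound needs only bounded error variance and stage sizes fixed in advance. The lower bound holds for normal errors and data-dependent stage sizes.

For $\beta>2$, a bounded number of stages attains the fully sequential rate $\sqrt n$ if there is one peak. If several peaks may tie, $\log_2\log n+O(1)$ stages are necessary and sufficient. For nondegenerate ridges of maxima and fixed $t$, we find the rate up to a logarithmic factor. Finally, for functions with Hessian between $-2I$ and $-I$ and $n\ge Cd^3$, the number of stages needed for loss $O(d\sqrt n)$ is of order $d\log(1+d^{-1}\log n)$, uniformly in $d$.

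# Chapter 1. Introduction

## 1.1 Problem description

Suppose that we observe
$$Y_i=M(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $\varepsilon_i$ are independent with mean zero and variance one, and $0\le\sigma\le1$. The design space is $\mathcal X=[0,1]^d$, except in Section 3.3. Write
$$m=\max_{\mathcal X}M,\qquad \Delta=m-M,\qquad \mathcal X_{opt}=\{\Delta=0\},\qquad L_n=\sum_{i=1}^n\Delta(X_i).$$
In a production process, $L_n$ is the output lost by experimenting. It is also called the cumulative regret.

A *$t$-stage design* has stage boundaries $0=T_0\le T_1\le\dots\le T_t=n$. The number $T_j$ and all design points of stage $j$ are functions of the responses of the earlier stages and of an independent random seed. For a class $\mathcal F$ of functions, put
$$\mathcal R_{n,t}(\mathcal F)=\inf_{\text{designs}}\ \sup\,E L_n ,$$
where the supremum is over $M\in\mathcal F$ and over the errors allowed in (1.1).

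Dey [7] proposed a design with a fixed number of stages for functions with several global maxima. Given uniformly consistent regression estimates, he proved that $L_n/n\to0$ in probability. He asked for the rate of convergence and for the optimal tuning. We address the question behind these: how small can any $t$-stage design make the loss?

For nondegenerate interior peaks, fixed $d$ and smoothness $\beta\ge2$, our answer gives the least number of stages with loss $O(\sqrt n)$:

| | One peak | Several peaks that may tie |
|---|---|---|
| $\beta=2$ | $\log\log n/\log\frac{d+4}{d+2}+O(1)$ | $\log\log n/\log\frac{d+4}{d+2}+O(1)$ |
| $\beta>2$ | an explicit constant $t^*(\beta,d)$ | $\log_2\log n+O(1)$ |

So for $\beta>2$, multiple maxima leave the fully sequential rate unchanged but cost a power of $n$ at every fixed $t\ge2$.

## 1.2 Multistage search for a maximum: literature survey

Experimentation in stages goes back to Hotelling [12] and to Box and Wilson [4], who also studied ridges of maxima. Belitser, Ghosal and van Zanten [3] showed that two stages estimate a unique, sufficiently smooth maximum at the sequential rate. Their criterion does not charge for unproductive trials.

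For fully sequential designs, loss $\sqrt n$ up to logarithms at finitely many nondegenerate maxima is known (Auer, Ortner and Szepesvári [1], Bubeck et al. [5]). Liu, Wang and Singh [15] treat whole Hölder balls. Minsker [17] and Zheng et al. [22] estimate sets of optimal or nearly optimal points. Shamir [21] proved a lower bound of order $d\sqrt n$ for quadratic functions.

With finitely many treatments and $t$ stages, the exponent of the loss is $1/(2-2^{1-t})$ (Perchet et al. [19], Gao et al. [11]). The lower bound in [11] allows data-dependent stage sizes at the cost of a factor $t^{-2}$. Related results cover Lipschitz functions [9], kernel classes [13] and linear models [20]. Liu, Shu and Wang [14] show that order $\log\log n$ stages are necessary and sufficient for nearly optimal loss at an optimum with power growth.

The closest work in technique is that of Duchi, Ruan and Yun [8]. They bound the final error in convex optimization with stages of equal size, and nearly reach the sequential rate in $O(d\log\log n)$ stages. Loginov et al. [16] study the final error and the number of rounds for highly smooth strongly convex functions.

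## 1.3 Limitations of the available results

1. Bounds on the final error do not determine $L_n$, since an informative stage may be expensive.
2. The multistage loss bounds above do not exploit curvature together with smoothness $\beta>2$. In that case the position of a peak is learned faster than level sets suggest, while its height is not.
3. Logarithmic factors and constants depending on $t$ obscure the number of stages needed for loss exactly of order $\sqrt n$.

We borrow several tools. Sampling near an estimated level set is used in [7, 17]. Medians of block means come from Nemirovski and Yudin [18]. Intersecting sets of different confidence levels appears in Devroye et al. [6]. Nested perturbations are used for lower bounds in [8], and our treatment of random stage sizes develops that of [11].

# Chapter 2. Proposed Methodology

## 2.1 Function classes and exponents

Fix $\beta\ge2$ and put $J=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the maximum of the supremum norms of the derivatives of order at most $J$ and the $(\beta-J)$-Hölder constants of those of order $J$. Thus $\beta=2$ means a Lipschitz gradient.

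Fix $H,\mu>0$ and integers $K\ge1$ and $0\le k\le d$. The class $\mathcal M(k,K)$ consists of the functions with $\|M\|_\beta\le H$ and $\nabla M=0$ on $\mathcal X_{opt}$ for which some nonempty closed set $\Theta\subset\mathcal X$ has the following properties. Here $D(x)=\operatorname{dist}(x,\Theta)$.

- For every $r\in(0,1]$, the set $\Theta$ can be covered by at most $Kr^{-k}$ balls of radius $r$.
- $\Delta(x)\ge\mu D(x)^2$ for all $x$.
- $|\nabla M(x)|\ge\mu D(x)$ whenever $\Delta(x)\le\mu$.

For $k=0$, the set $\Theta$ consists of at most $K$ peaks, whose heights need not be equal. For $k\ge1$ it may contain ridges. The design knows the parameters of the class but not $\Theta$.

We distinguish **Case I** (one peak: $k=0$, $K=1$) from **Case II** (all other $k,K$). Put $a_0=0$ and define
$$\text{Case I:}\quad a_j=\min\Big\{\frac1{2\beta-2},\ \frac{1+(d+2)(\beta-1)a_{j-1}}{2\beta+d}\Big\},\qquad \omega=2\beta-2,$$
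$$\text{Case II:}\quad a_j=\min\Big\{\frac{1+\beta a_{j-1}}{2\beta+k},\ \frac{1+[\beta+(d-k)(\beta-1)]a_{j-1}}{2\beta+d}\Big\},\qquad \omega=\beta .$$
The exponent of the loss will be
$$\rho_t=\frac1{1+\omega a_{t-1}}. \tag{2.1}$$

Let $\gamma_j=2\min\{a_j,(\beta-1)a_{j-1}\}$ in Case I and $\gamma_j=\beta a_{j-1}$ in Case II. Then $\gamma_j\le\omega a_{j-1}$, and both recursions are equivalent to
$$(2\beta+k)a_j+(d-k)\big(a_j-(\beta-1)a_{j-1}\big)^+=1+\gamma_j. \tag{2.2}$$
To interpret this, allow a loss $u$ per stage. A trial in stage $j$ costs about $u^{-\gamma_j}$, so we can afford $u^{1+\gamma_j}$ trials. The left side of (2.2) is the exponent of the number of trials needed to resolve the surviving region at mesh $u^{-a_j}$.

Each recursion has the form $a_j=F(a_{j-1})$, with $F$ concave and nondecreasing and $F(0)=1/(2\beta+d)$. Its fixed point is $a_\infty=1/(2\beta-2)$ in Case I and $a_\infty=1/(\beta+k)$ in Case II. Concavity of $F(a)-a$ gives
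$$a_j\le a_\infty\le\tfrac12,\qquad a_j-a_{j-1}\ge\frac{a_\infty-a_{j-1}}{2\beta+d}. \tag{2.3}$$
Also $\omega a_\infty\le1$, with equality when $k=0$. In Case II, $a_j<a_\infty$ for every $j$.

## 2.2 The layered design

Each stage samples near a nested family of candidate sets. Larger sets receive fewer trials and are maintained at higher confidence, so they limit the damage when a smaller set misses a maximum. Candidates are screened by slope as well as by height.

Let $\Lambda=1$ if $k=0$ and $\Lambda=\lceil\log n\rceil$ otherwise. Choose sufficiently large constants $A_1,A_2,A_3,A_4$, in this order, depending only on the class. Put
$$R=\big(n/(A_4\Lambda)\big)^{\rho_t}.$$

A *layer* is a pair $(j,i)$ with $0\le j\le t-1$ and $i\ge0$. Write $\ell=t-j+i$ and $u=u_{j,i}=R2^{-\ell}$. The layer is *idle* if $j=0$ or $u<1$, and then its candidate set is $S_{j,i}=\mathcal X$. For any other layer, let $h$ and $s$ be the largest powers of two not exceeding $u^{-a_j}$ and $\min(u^{-a_j},u^{-\gamma_j/2})$, respectively. Put
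$$\tau=u^{-\beta a_j},\qquad \delta=\tau/s,\qquad z=(d+1)\ell^2\Lambda,\qquad N_{j,i}=\lceil A_3zu^{1+\gamma_j}\rceil .$$

### 2.2.1 Algorithm

In stage $j=1,\dots,t-1$, perform Steps 1–3 for every layer $(j,i)$ that is not idle.

1. Partition $\mathcal X$ into dyadic cubes of side $s$, and let $U$ be the union of those meeting $S_{j-1,i}$. For each dyadic cube $Q$ of side $h$ meeting $U$, choose interpolation nodes for polynomials of degree at most $J$. Take them in the closure of $U\cap Q$ so as to maximize the absolute Vandermonde determinant.

2. Run $z$ blocks of $\lceil A_1\tau^{-2}\rceil$ trials at each node. Fill the quota $N_{j,i}$ with trials at a point of $S_{j-1,i}$. If the blocks would exceed the quota, *abandon* the layer and run all $N_{j,i}$ trials at that point.

3. After the stage, interpolate the medians of the block means on each $Q$. This gives a piecewise polynomial $\hat M$ on $U$. In decreasing order of $i$, set
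$$S_{j,i}=\Big\{x\in U\cap S_{j,i+1}:\ \hat M(x)\ge\sup_U\hat M-A_2\tau,\ \ |\nabla\hat M(x)|\le A_2\delta\Big\}.$$
If this set is empty or the layer was abandoned, let $S_{j,i}$ be a single point of $S_{j,i+1}$.

In stage $t$, run all remaining trials at a point of $S_{t-1,0}$.

The stage sizes are nonrandom, and some may be zero. At most $\ell$ layers share a given $\ell$, and $1+\gamma_j\le1/\rho_t$. Hence $\sum N_{j,i}\le C\Lambda R^{1/\rho_t}$, which is at most $n$ for large $A_4$.

# Chapter 3. Asymptotic results and their implications

## 3.1 Results in fixed dimension

**Theorem 3.1.** *Let $n\ge2$, $t\ge1$ and $M\in\mathcal M(k,K)$, and use the layered design.*

*a) For a constant $C$ depending only on the class,*
$$EL_n\le Cn^{\rho_t}\Lambda^{1-\rho_t}.$$

*b) For every $\alpha\in(0,1)$ there are $i$ and $C_\alpha$, depending only on $\alpha$ and the class, such that with probability at least $1-\alpha$,*
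$$\mathcal X_{opt}\subset S_{t-1,i}\subset\{\Delta\le C_\alpha(n/\Lambda)^{\rho_t-1}\}.$$

*Proof.* See Appendix A. □

The matching lower bound is local. We say that a $C^\infty$ function $M_0$ has a *regular maximum of dimension $k$* at $\theta$ if $\theta$ is an interior global maximizer, the global maximizers near $\theta$ form a smooth $k$-dimensional manifold, and the Hessian at $\theta$ has rank $d-k$. Write
$$\mathcal N(M_0,\epsilon)=\{M:\|M-M_0\|_\beta\le\epsilon\}.$$

**Theorem 3.2.** *Let $M_0$ have a regular maximum of dimension $k$. Define $\rho_t$ by Case I if $M_0$ has only one global maximizer, and by Case II otherwise. For every $\epsilon>0$ and $t\ge1$ there is $c>0$ such that, for all $n\ge2$,*
$$\mathcal R_{n,t}\big(\mathcal N(M_0,\epsilon)\big)\ge cn^{\rho_t}.$$
*This holds already for $\sigma=1$ and standard normal errors. If $k=0$, then $c$ does not depend on $t$.*

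*Proof.* See Appendix B. □

For example, when $\beta=3$ and $d=2$, the exponents are as follows.

| Maxima | $\rho_2$ | $\rho_3$ | $\rho_4$ | $\lim\rho_t$ |
|---|---|---|---|---|
| one peak | $2/3$ | $1/2$ | $1/2$ | $1/2$ |
| several peaks | $8/11$ | $16/27$ | $32/59$ | $1/2$ |
| a curve | $8/11$ | $56/89$ | $392/659$ | $4/7$ |

## 3.2 The number of stages

**Corollary 3.3.** *Suppose that all global maximizers of $M_0$ are regular, with largest dimension $k$. Let $\mathcal N=\mathcal N(M_0,\epsilon)$ with $\epsilon$ sufficiently small, and define $\rho_t$ as in Theorem 3.2.*

*a) If $k=0$, then $\mathcal R_{n,t}(\mathcal N)\asymp n^{\rho_t}$ uniformly in $n\ge2$ and $t\ge1$. If $k\ge1$ and $t$ is fixed, then $cn^{\rho_t}\le\mathcal R_{n,t}(\mathcal N)\le Cn^{\rho_t}(\log n)^{1-\rho_t}$.*

*b) Let $k=0$, let $B$ be a sufficiently large constant, and let $t(n)$ be the least $t$ with $\mathcal R_{n,t}(\mathcal N)\le B\sqrt n$.*

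- *If $\beta=2$, then $\rho_t=1/(2-\lambda^{t-1})$ with $\lambda=\frac{d+2}{d+4}$, and $t(n)=\log\log n/\log(1/\lambda)+O(1)$.*
- *If $\beta>2$ and $M_0$ has several global maximizers, then $t(n)=\log_2\log n+O(1)$.*
- *If $\beta>2$ and the maximizer is unique, then for large $n$, $t(n)$ equals the least $t=t^*(\beta,d)$ such that*
$$1+q+\dots+q^{t-2}\ge\frac{2\beta+d}{2\beta-2},\qquad q=\frac{(d+2)(\beta-1)}{2\beta+d}.$$

Two stages therefore never suffice. For $\beta=3$ we get $t^*=3,4,6$ in dimensions $2,10,100$. For fixed $\beta>2$ we have $q=\beta-1+O(1/d)$, so $t^*=\log d/\log(\beta-1)+O(1)$ as $d\to\infty$.

The next statement makes no assumption about degeneracy or the number of maxima.

**Corollary 3.4.** *Let $\beta>2$, and let $M_0$ be any $C^\infty$ function whose global maximizers are all interior. Some fixed number of stages attains loss $O(\sqrt n)$ uniformly on some neighbourhood $\mathcal N(M_0,\epsilon)$ if and only if $M_0$ has a unique global maximizer with nonsingular Hessian.*

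*Proof.* Both corollaries are proved in Appendix C. □

## 3.3 Results in growing dimension

The constants above depend on $d$. For concave functions we can remove this dependence. Let $\mathcal X$ now be the ball of radius 2 about the origin. Let $\mathcal S_d$ consist of the $C^2$ functions with $-2I\preceq\nabla^2M\preceq-I$ whose maximizer lies in the unit ball.

**Theorem 3.5.** *a) There is an absolute constant $C$ such that, for all $d$ and $n\ge\max(2,d^2)$, some design with at most $Cd\log(1+d^{-1}\log n)$ stages has $EL_n\le Cd\sqrt n$ on $\mathcal S_d$.*

*b) For each $B\ge1$ there are $c_B,C_B>0$, depending only on $B$, with the following property. If $n\ge C_Bd^3$ and a $t$-stage design has $EL_n\le Bd\sqrt n$ on $\mathcal S_d$ for $\sigma=1$ and standard normal errors, then*
$$t\ge c_B\,d\log(1+d^{-1}\log n).$$

*Proof.* See Appendix D. □

In particular, when $\log n\le d\le(n/C_B)^{1/3}$, order $\log n$ stages are necessary. The familiar $\log\log n$ stages do not suffice.

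# Chapter 4. Concluding Remarks

With one peak, the loss is quadratic in the error of its estimated position. With competing peaks, it is also linear in the error of their estimated heights. This explains the two values of $\omega$ in (2.1).

For finitely many nondegenerate peaks, choosing stage sizes from the data improves the minimax loss by at most a constant factor, whatever the number of stages. Our rates also apply to Dey's criterion based on the average response, because
$$EL_n\le nE(m-\bar Y)^+\le EL_n+\sqrt n .$$

## 4.1 Future works

The following questions are not settled here.

1. What is the exact power of $\log n$ for ridges?
2. Which combinations of rates can one $t$-stage design attain when $\beta$ is unknown?
3. What are the exponents near a degenerate maximum?

# Appendix A. Proof of Theorem 3.1

Constants in this appendix depend only on the class.

## A.1 Preliminary bounds

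Consider a layer that is not idle. Since $\max(2a_j,\gamma_j)\le\beta a_j$,
$$s\le h,\qquad h^\beta\le\tau\le4s^2,\qquad \tau\le\delta\le2\sqrt\tau. \tag{A.1}$$
Moreover,
$$\delta\le2\max\{u^{-(\beta-1)a_j},u^{-a_\infty}\}. \tag{A.2}$$
Indeed, if $\gamma_j\le2a_j$, as is always true in Case I, then $s=h$ and $\delta\le2u^{-(\beta-1)a_j}$. Otherwise we are in Case II with $a_j<\beta a_{j-1}/2\le(\beta-1)a_{j-1}$. Then (2.2) gives
$$\beta a_j-\gamma_j/2=(1-ka_j)/2\ge\beta a_\infty/2\ge a_\infty,$$
which proves (A.2).

By the covering assumption, the number of dyadic cubes of side $h$ within distance $r$ of $\Theta$ is at most
$$Ch^{-k}\max(1,r/h)^{d-k}. \tag{A.3}$$

Put $D_Q=\inf_QD$, and let $\kappa\in(0,1]$ be a small constant fixed below. Call a layer *clean* if, at every node of every cube $Q$ used, the median differs from $M$ by at most $\kappa\tau(1+D_Q/h)$. Idle and abandoned layers count as clean.

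Condition on the earlier stages. By Chebyshev's inequality, a block mean has error above $\kappa\tau x$ with probability at most $(A_1\kappa^2x^2)^{-1}$. If the median has such an error, so do at least half the blocks. This has probability at most
$$2^z(A_1\kappa^2x^2)^{-z/2}\le e^{-2z}x^{-z},$$
provided $A_1\ge4e^4/\kappa^2$. Since $z\ge d+1$, summing over nodes with (A.3) gives
$$P(\text{the layer is not clean})\le Ch^{-k}e^{-2z}\le Ce^{-\ell^2}. \tag{A.4}$$
For $k\ge1$, the last step uses $h^{-k}\le(2n)^d$ and $\Lambda\ge\log n$.

## A.2 Analysis of one layer

Set $\tau=\delta=1$ for idle layers. Call a layer *sound* if $\mathcal X_{opt}\subset S_{j,i}$ and
$$\Delta\le C_*\tau,\qquad |\nabla M|+D\le C_*\delta\qquad\text{on }S_{j,i}.$$
Idle layers are sound for large $C_*$.

**Lemma A.1.** *For suitable constants, if a layer $(j,i)$ with $j\ge1$ is clean and the layers $(j-1,i)$ and $(j,i+1)$ are sound, then $(j,i)$ is sound.*

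*Proof.* We may assume that the layer is not idle. Suppose first that it is not abandoned.

By Cramer's rule and the choice of nodes, the Lagrange polynomials are bounded by one on $U\cap Q$. Let $P$ be a Taylor polynomial of $M$ of degree $J$ on $Q$. Then $|M-P|\le Ch^\beta$ and $|\nabla M-\nabla P|\le Ch^{\beta-1}$ on $Q$. Consequently,
$$|\hat M-P|\le C\tau+C\kappa\tau D_Q/h\qquad\text{on }U\cap Q.$$
This set is a union of cubes of side $s$. Equivalence of norms on polynomials therefore bounds $|\nabla\hat M-\nabla P|$ by $C/s$ times the same quantity. By (A.1), $\tau/h\le2\sqrt\tau$ and $\tau/(hs)\le4$. For small $\kappa$ we obtain, on $U$,
$$|\hat M-M|\le C\tau+\tfrac\mu2D^2\le C\tau+\tfrac12\Delta,\qquad |\nabla\hat M-\nabla M|\le C\delta+\tfrac\mu2D. \tag{A.5}$$

Since $\mathcal X_{opt}\subset U$, we have $|\sup_U\hat M-m|\le C\tau$. At a global maximizer, $\Delta$, $D$ and $\nabla M$ vanish. So every maximizer passes both tests when $A_2$ is large, and it belongs to $S_{j,i+1}$ by assumption.

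Conversely, a point passing the first test has $\Delta\le C\tau$. If it passes the second and $\Delta\le\mu$, then
$$\mu D\le|\nabla M|\le C\delta+\mu D/2,$$
so $|\nabla M|+D\le C\delta$. If instead $\Delta>\mu$, then $\delta\ge\tau\ge c$ and that bound is trivial. These estimates did not use $C_*$, which we now fix.

It remains to exclude abandonment. Let $\delta'$ belong to layer $(j-1,i)$. By (A.2),
$$\delta'\le C\max\{u^{-(\beta-1)a_{j-1}},u^{-a_j}\}.$$
This also holds if that layer is idle, because then $j=1$ or $u<2$. Every cube $Q$ in Step 1 meets $S_{j-1,i}$, so it is within $C_*\delta'$ of $\Theta$. By (A.3) and (2.2), the blocks require at most
$$Cz\tau^{-2}h^{-k}\max(1,\delta'/h)^{d-k}\le Czu^{1+\gamma_j}$$
trials. This is within the quota for large $A_3$. □

## A.3 Summing the losses

Let $I\ge0$ be the least integer such that all layers with $i\ge I$ are clean. By (A.4),
$$P(I>i)\le C\sum_{\ell>i}\ell e^{-\ell^2},\qquad\text{so}\qquad E2^I\le C. \tag{A.6}$$
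Induction with Lemma A.1, upwards in $j$ and downwards in $i$, shows that all layers with $i\ge I$ are sound.

On the candidate set of a sound layer, $\Delta+|\nabla M|^2\le Cu^{-\omega a_j}$. In Case II this follows from (A.1). In Case I, $\Theta$ consists of the maximizer, so $\Delta\le CD^2\le C\delta^2$, and $\delta\le2u^{-(\beta-1)a_j}$. For idle layers it holds because $u^{-\omega a_j}\ge1$.

Always $S_{j,i}\subset S_{j,\max(i,I)}$, and $\omega a_j\le1$. Hence for every layer,
$$\Delta+|\nabla M|^2\le C2^Iu_{j,i}^{-\omega a_j}\qquad\text{on }S_{j,i}. \tag{A.7}$$

Each trial of layer $(j,i)$ is within $\sqrt d\,s$ of $S_{j-1,i}$. By Taylor's formula and (A.7), it costs at most
$$C\big(2^Iu^{-\omega a_{j-1}}+s^2\big)\le C2^Iu^{-\gamma_j}.$$
The whole layer thus costs at most $C2^I\Lambda R\,\ell^22^{-\ell}$. The last stage costs at most $C2^InR^{-\omega a_{t-1}}=C2^IA_4\Lambda R$. Summing over layers gives $L_n\le C2^I\Lambda R$, and (A.6) proves part (a).

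For part (b), choose $i$ with $P(I>i)\le\alpha$. On $\{I\le i\}$, layer $(t-1,i)$ is sound, and (A.7) gives the second inclusion. □

# Appendix B. Proof of Theorem 3.2

Throughout, $\sigma=1$ and the errors are standard normal.

## B.1 A random regression function

By the Morse–Bott lemma [2], a regular maximum of dimension $k$ has a neighbourhood with smooth coordinates $(\xi,v)\in\mathbb R^k\times\mathbb R^{d-k}$ in which $M_0=m-c_0|v|^2$, with $c_0>0$. After rescaling, the chart is $[-1,1]^k\times\{|v|\le2\}$. In Case II, take it small enough that another global maximizer lies outside it.

Let $1=h_0,h_1,\dots,h_{t-1}$ be positive with $h_j\le h_{j-1}/4$. If $k\ge1$, require them to be powers of two. Put $\delta_j=\eta h_j^{\beta-1}$, where $\eta\le1/4$ is a small constant.

We form a tree of cubes in $\mathbb R^k$. Level 0 consists of $[-\frac12,\frac12)^k$. The children of a cube of level $j-1$ are the cubes of side $h_j$ that partition the concentric cube of half its side. There are $(2^jh_j)^{-k}$ cubes of level $j$. When $k=0$, the tree is a single path.

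To each cube $Q$ of level $j$ attach an independent vector $w_Q$, uniform in the ball of radius $\delta_j$ in $\mathbb R^{d-k}$. Let $Q'$ be the parent of $Q$, and define
$$\theta_Q=\theta_{Q'}+w_Q,\qquad B_Q=Q\times\{|v-\theta_{Q'}|\le h_j\},$$
with $\theta_{Q'}=0$ at level 0. Let $\frac12B_Q$ be the concentric box of half the size. It contains the boxes of all descendants of $Q$.

Let $\chi_Q$ be a translated and rescaled copy of a fixed smooth cutoff with values in $[0,1]$, supported inside $B_Q$ and equal to one on $\frac12B_Q$. Put $M=M_0$ outside the chart, and inside it put
$$M=m-c_0\Big|v-\sum_Qw_Q\chi_Q\Big|^2 .$$
Then $\max M=m$, and this value is attained in each $\frac12B_Q$. Telescoping over levels gives
$$M-M_0=\sum_Qf_Q,\qquad f_Q=c_0\big(2\langle v-\theta_{Q'},w_Q\rangle\chi_Q-|w_Q|^2\chi_Q^2\big).$$

The derivatives of $f_Q$ of order $r$ are $O(\eta h_j^{\beta-r})$. A point lies in at most one box per level, so the derivatives of the sum up to order $J$ are $O(\eta)$. Each $f_Q$ is affine on $\frac12B_Q$, so derivatives of order at least two of different $f_Q$ are nonzero on disjoint sets. For $\beta>2$, the Hölder constant of the sum is thus at most twice the largest individual one, which is $O(\eta)$. For $\beta=2$, the Hessian of the sum is $O(\eta)$. Hence $\|M-M_0\|_\beta\le C\eta$, uniformly in $t$ and the $h_j$.

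For $Q$ of level $j$, let $M^Q$ be obtained by deleting the terms of $Q$ and its descendants. Let $M_Q^\pm=M\pm\eta h_j^\beta\chi_Q$. For small $\eta$, all these functions lie in $\mathcal N(M_0,\epsilon)$. They agree with $M$ outside $B_Q$ and differ from it by at most $h_j^\beta$.

In Case I, $M$ is strongly concave in the chart, with maximizer $\theta=\sum_Qw_Q$. Outside the chart, $\Delta$ is bounded below, and we set $v(x)=0$ there. For some $c_1>0$,
$$\Delta(x)\ge c_1|v(x)-\theta|^2\qquad\text{for all }x. \tag{B.1}$$

In Case II, $\max M_Q^+=m+\eta h_j^\beta$ and $\max M_Q^-=m$. The corresponding shortfalls satisfy
$$\Delta_Q^+(x)+\Delta_Q^-(x)\ge\eta h_j^\beta\qquad\text{for all }x. \tag{B.2}$$

## B.2 Two lemmas

**Lemma B.1.** *Let $F$ and $G$ agree outside a set $B$, with $|F-G|\le b$. Let $E$ be the event that at most $p^2/b^2$ trials of the first $j$ stages lie in $B$. For every event $A$ determined by the seed and the responses of those stages,*
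$$|P_F(A\cap E)-P_G(A\cap E)|\le p.$$

*Proof.* Run the first $j$ stages, but stop just before any trial that would exceed the permitted count in $B$. The stopped record determines $A\cap E$. The Kullback–Leibler divergence between its two laws is at most $p^2/2$. Apply Pinsker's inequality. □

Note that $A$ may involve the size and the design points of stage $j+1$.

Put $p_j=2^{j-t}/10$. Let $g_j=c_1\delta_j^2$ in Case I and $g_j=\eta h_j^\beta/2$ in Case II.

**Lemma B.2.** *Suppose that a $t$-stage design has expected loss at most $R$ at every $M$ above, and in Case II also at every $M_Q^\pm$. Suppose that*
$$R\,h_j^{2\beta}(2^jh_j)^k\min(1,h_j/\delta_{j-1})^{d-k}\le g_{j-1}\,p_{j-1}^7,\qquad 1\le j\le t-1. \tag{B.3}$$
*Then $R\ge ng_{t-1}/8000$.*

*Proof.* Draw the $w_Q$ and generate the data from $M$. Independently, draw a uniform path $Q_0,\dots,Q_{t-1}$ in the tree. Call the joint law $P$. Let $Z_j$ count the trials of the first $j$ stages that lie in $B_{Q_j}$, and put
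$$E_j=\{Z_jh_j^{2\beta}\le p_j^2\}.$$
The event $E_0$ is certain.

Fix $j$ and write $p=p_j$. Let $P'$ be the joint law when the data are instead generated from $M^{Q_j}$. Under $P'$, the vector $w_{Q_j}$ is uniform given the path, the other vectors, the seed and the data. We apply Lemma B.1 conditionally on the path and all the vectors.

*Step 1: the next stage cannot be long.* We claim that
$$P\big(E_j,\ T_{j+1}>R/(p^3g_j)\big)\le4p. \tag{B.4}$$

In Case I, let $\bar v$ be the average of $v(X_i)$ over the first $T_{j+1}$ trials, or zero if there are none. By (B.1), these trials cost at least $c_1T_{j+1}|\bar v-\theta|^2$. On the event in (B.4), either their cost exceeds $R/p$ or $|\bar v-\theta|\le p\delta_j$. The first event has $P$-probability at most $p$. The second has $P'$-probability at most $p^d\le p$, so its intersection with $E_j$ has $P$-probability at most $2p$.

In Case II, (B.2) shows that on the event in (B.4), the first $T_{j+1}$ design points cost more than $R/p$ for one of $M_{Q_j}^\pm$. For each sign, this has probability at most $p$ when that function generates the data. By Lemma B.1, its intersection with $E_j$ has $P$-probability at most $2p$. This proves (B.4).

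*Step 2: few trials hit the next box.* Let $j\le t-2$. Let $V$ count those of the first $T_{j+1}$ trials that lie in the chart and have $\xi\in Q_{j+1}$. Under $P$ the path is independent of the data. Markov's inequality gives
$$P\big(V>p^{-1}T_{j+1}(2^{j+1}h_{j+1})^k\big)\le p.$$
Under $P'$, given everything except $w_{Q_j}$, each of these $V$ points lies in $B_{Q_{j+1}}$ with probability at most $\pi=\min(1,h_{j+1}/\delta_j)^{d-k}$. Markov's inequality and Lemma B.1 give
$$P(E_j,\ Z_{j+1}>p^{-1}\pi V)\le2p.$$

*Step 3: conclusion.* On $E_j$, outside an event of probability $7p$, these three bounds and (B.3) give $Z_{j+1}h_{j+1}^{2\beta}\le p^2\le p_{j+1}^2$. Thus $P(E_j\setminus E_{j+1})\le7p_j$.

Now use (B.4) with $j=t-1$. Since $7\sum_{j<t}p_j<1$, the inequality $n=T_t\le R/(p_{t-1}^3g_{t-1})$ holds with positive probability. It is nonrandom, and $p_{t-1}=1/20$. □

## B.3 A bound for any number of stages

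Let $R$ be the largest expected loss of a given design on $\mathcal N(M_0,\epsilon)$. We first show that $R\ge c\sqrt n$ by the usual two-point argument. Suppose that two functions have shortfalls summing to at least $g$ everywhere, and data laws within total variation distance $1/2$. Then under one of them the loss is at least $ng/2$ with probability at least $1/4$, so $R\ge ng/8$.

Let $\chi$ be the cutoff of level 0, and let $b>0$ be a small constant. In Case II, use $M_0\pm bn^{-1/2}\chi$. The divergence is at most $2b^2$, and $g=bn^{-1/2}$.

In Case I, use $M_0$ and the function equal to $m-c_0|v-w\chi|^2$ in the chart and to $M_0$ elsewhere, with $|w|=bn^{-1/4}$. Their squared difference is at most $C|w|^2(m-M_0+|w|^2)$. We may assume $R\le\sqrt n$, so the divergence is at most $C|w|^2(R+n|w|^2)\le Cb^2$. By (B.1), we can take $g=c_1|w|^2/2$.

## B.4 Choice of scales

By B.3, replacing $R$ with $\max(R,\sqrt n)$ changes only a constant. We do so.

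Let $C'$ be a large constant, and suppose first that $(a_\infty-a_{t-1})\log n\le C'$. If $k=0$, then $n^{\rho_t}\le C\sqrt n$ and we are done. If $k\ge1$, then $a_{t-1}<a_\infty$, so $n$ is bounded in terms of $t$ and we are again done.

Otherwise put $u_j=A2^{kt}R\,2^{7(t-j)}$, with $A\ge1$ to be chosen. Let $h_j$ be the largest power of two not exceeding $u_j^{-a_j}$. Then $h_0=1$. By (2.3), for large $C'$,
$$h_j/h_{j-1}\le2^5u_j^{-(a_j-a_{j-1})}\le2^5n^{-(a_\infty-a_{t-1})/(4\beta+2d)}\le\tfrac14 .$$

We also have $\gamma_j=\omega a_{j-1}$ for $1\le j\le t-1$. In Case II this is the definition. In Case I, (2.2) reads
$$(2\beta-2)a_j+(d+2)\big(a_j-(\beta-1)a_{j-1}\big)^+=1,$$
so $a_j<a_\infty$ forces $a_j>(\beta-1)a_{j-1}$.

By (2.2), the left side of (B.3) divided by $g_{j-1}$ is therefore at most
$$C2^{kt}R/u_j=CA^{-1}2^{-7(t-j)}.$$
So (B.3) holds for a large constant $A$. Lemma B.2 gives
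$$R\ge cn\,h_{t-1}^{\omega}\ge c\,n\,(2^{kt}R)^{-\omega a_{t-1}}.$$
Hence $R\ge c\,2^{-kt}n^{\rho_t}$, with $c$ independent of $t$. □

# Appendix C. Proofs of the corollaries

## C.1 Proof of Corollary 3.3

Cover the maximizers of $M_0$ by the interiors of finitely many charts as in B.1, all inside the interior of $\mathcal X$. Use one chart if the maximizer is unique.

Let $M\in\mathcal N$ with $\epsilon$ small. In each chart, $v\mapsto M(\xi,v)$ is uniformly strongly concave and has an interior maximizer $\psi(\xi)$. The map $\psi$ is Lipschitz because $\nabla M$ is. Let $\Theta$ be the union of the graphs of these maps. It has the covering property with exponent $k$.

Within a chart, strong concavity gives
$$\Delta\ge c|v-\psi(\xi)|^2\ge c'D^2,\qquad |\nabla M|\ge c'D.$$
Outside the charts, $\Delta$ is bounded below. Thus $\mathcal N\subset\mathcal M(k,K)$ for suitable $H,\mu,K$, with $K=1$ if the maximizer is unique. Theorems 3.1 and 3.2 give part (a).

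For part (b), note that $\rho_t-\frac12\asymp a_\infty-a_{t-1}$.

- If $\beta=2$, both recursions give $a_j=(1-\lambda^j)/2$.
- If $\beta>2$ in Case II, the first term of the minimum is strictly smaller near $a_\infty$. Its slope is $1/2$, so $a_\infty-a_j\asymp2^{-j}$.
- If $\beta>2$ in Case I, then $a_j=\min\{a_\infty,(1+q+\dots+q^{j-1})/(2\beta+d)\}$. The second term tends to infinity if $q\ge1$, and to $1/(2-d(\beta-2))>a_\infty$ otherwise.

The three statements now follow from the uniform bounds in part (a). □

## C.2 Proof of Corollary 3.4

Sufficiency is contained in Corollary 3.3. For necessity, recall that $\rho_t>1/2$ in Case II. By Theorem 3.2, it is enough to approximate $M_0$ in $\|\cdot\|_\beta$ by smooth functions with two nondegenerate interior global maximizers.

If a smooth $F$ has distinct interior global maximizers $\theta'$ and $\theta''$, then $F-b|x-\theta'|^2|x-\theta''|^2$ is such a function for every $b>0$. This settles the case of several maximizers.

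Suppose now that $M_0$ has a unique maximizer $\theta$, and that the unit vector $e$ lies in the kernel of its Hessian. Put $y=\langle e,x-\theta\rangle$ and $F_s=M_0+by^2+sy$, with $b>0$. Let $\phi_\pm(s)$ be the maximum of $F_s$ over $\{\pm y\ge0\}$. At $s=b\sqrt d$ we have $\phi_-\le m\le\phi_+$, and at $s=-b\sqrt d$ the reverse holds. By continuity, $\phi_+(s)=\phi_-(s)$ for some $|s|\le b\sqrt d$.

No maximizer of this $F_s$ has $y=0$. Otherwise $\theta$ would be a maximizer, although the second derivative along $e$ there is $2b>0$. So $F_s$ has two distinct maximizers, which are interior for small $b$. The preceding paragraph applies. □

# Appendix D. Proof of Theorem 3.5

Constants without a subscript $B$ are absolute. Let $\theta$ be the maximizer.

## D.1 Proof of part (a)

**Gradient estimates.** Let $|x|\le1$, $r\le1$ and $s=r/32$. For $Z$ uniform on the unit sphere, observe responses $Y^\pm$ at $x\pm sZ$, and form $d(Y^+-Y^-)Z/(2s)$. By the divergence theorem, its mean is the average of $\nabla M$ over the ball of radius $s$ about $x$ (see [10]). Its bias is thus at most $r/16$, and its second moment is at most $Cd^2/r^2$.

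An average of $\lceil Cd^2r^{-4}\rceil$ copies is within $r/48$ of its mean with probability at least $0.9$. Take $\lceil C\log(2/p)\rceil$ independent averages. Select the one that is the centre of the smallest ball containing more than half of them. By Hoeffding's inequality, it is within $r/16$ of the mean with probability at least $1-p$. So $Cd^2r^{-4}\log(2/p)$ trials in one stage estimate $\nabla M(x)$ within $r/8$ with that probability.

**The design.** Put $r_*=(d^2/n)^{1/4}$ and $r_j=r_*e^{y_j}$, starting from $r_0=1$ and $x_0=0$. Let $K_j$ be the intersection of the unit ball with the ball of radius $r_{j-1}$ about $x_{j-1}$. Write $y=y_{j-1}$.

- If $y>18d$, set $y_j=\frac{d+2}{d+3}y$. Estimate the gradient on an $r_j/4$-net of $K_j$ with at most $(9r_{j-1}/r_j)^d$ points. Let $x_j$ be the point with the shortest estimate.
- If $0<y\le18d$, set $y_j=y-\log2$. Compute an estimate $\hat G$ of $\nabla M(x_{j-1})$, and let $x_j$ be the projection of $x_{j-1}+\frac23\hat G$ on $K_j$.
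- If $y\le0$, run all remaining trials at $x_{j-1}$.

In the first two cases use accuracy $r_j/8$, with total failure probability at most $e^{-3y}$. Stop if the $n$ trials are exhausted.

Since $y_0\le\frac14\log n$, the number of stages is at most
$$3+(d+3)\log^+\frac{y_0}{18d}+\frac{\min(y_0,18d)}{\log2}\le Cd\log(1+d^{-1}\log n).$$

**The loss.** Until a failure occurs, $|x_j-\theta|\le r_j$. In the first case some net point has gradient of length at most $r_j/2$, so $|x_j-\theta|\le|\nabla M(x_j)|\le3r_j/4$. In the second case the Hessian bounds give $|x_j-\theta|\le r_{j-1}/3+r_j/12\le r_j$.

The radii at least halve at each stage. If no failure precedes stage $j$, every trial from that stage onwards is therefore within $Cr_{j-1}$ of $\theta$. A first failure at stage $j$ contributes at most $Cnr_{j-1}^2e^{-3y}=Cd\sqrt n\,e^{-y}$ to the expected loss.

With no earlier failure, stage $j$ itself costs at most
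$$Cd\sqrt n\;9^d\,y\,e^{-y(d+2)/(d+3)}\qquad\text{or}\qquad Cd\sqrt n\,(1+y)e^{-2y}$$
in the two cases. Both are at most $Cd\sqrt n\,e^{-y/2}$. Successive values of $y$ differ by at least $\log2$, so all these contributions sum to $O(d\sqrt n)$. If no failure occurs, the last stage costs at most $nr_*^2=d\sqrt n$. □

## D.2 Proof of part (b)

Use the construction of B.1 in Case I, with $\beta=2$, $M_0=-\frac34|x|^2$, the identity chart and a radial cutoff. The bounds on $f_Q$ and on the operator norm of its Hessian are then free of $d$. For a small absolute $\eta$, every $M$ lies in $\mathcal S_d$, and (B.1) holds with $c_1=1/2$.

Let $R=Bd\sqrt n$ and $\lambda=\frac{d+2}{d+4}$. Define $h_j=e^{y_j}/\sqrt R$ by
$$y_0=\tfrac12\log R,\qquad y_j=\lambda y_{j-1}-A\Big(1+\frac{t-j}{d}\Big).$$
For a large absolute $A\ge\log4$,
$$(d+4)y_j-(d+2)y_{j-1}\le(d+2)\log\eta-\log2+7\log p_{j-1},$$
which implies (B.3).

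If $y_{t-1}\ge0$, then all $y_j\ge0$, and hence $h_j\le h_{j-1}/4$. Lemma B.2 then gives $R\ge cne^{2y_{t-1}}/R$. Whatever its sign, therefore, $y_{t-1}\le\log(CBd)$.

The numbers $\lambda^r(1+(r+1)/d)$, $r\ge0$, are uniformly bounded and have sum $O(d)$. Unrolling the recursion yields
$$\lambda^{t-1}y_0\le C\min(t,d)+\log(CBd). \tag{D.1}$$
Now $y_0\ge\frac14\log(nd^2)$. For $n\ge C_Bd^3$ with $C_B$ large, the last term of (D.1) is at most $\frac45y_0$.

If $\lambda^{t-1}\ge0.9$, then (D.1) gives
$$t\ge cy_0\ge\tfrac c4\log n\ge\tfrac c4\,d\log(1+d^{-1}\log n).$$

Otherwise $t\ge cd$, because $\log(1/\lambda)\le2/d$. Also (D.1) gives $d^{-1}\log n\le C'_Be^{2t/d}$. Thus
$$d\log(1+d^{-1}\log n)\le2t+d\log(1+C'_B)\le t/c_B .\qquad\square$$
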